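# Minimax Recovery of Derivatives of Multivariate Curves and the Resolution Limit of the Dual Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constants, the minimax mean squared error for estimating the derivative of an individual curve at a point. The data are $N$ i.i.d. curves on $[0,1]^g$, each observed with noise at $T\ge5$ independent random points. The curves lie in a Hölder ball whose order $s$ exceeds that of the derivative. Their covariance may have infinite rank and repeated eigenvalues. It is restricted only by regular bounds on its effective dimension and on the part of the derivative carried by small eigenvalues. The rate holds for all $N$ and is governed by the eigenvalue threshold $\max\{T^{-1},(NT^2)^{-2s/(4s+g)}\}$. A thresholded version of the dual method attains it without knowledge of the spectrum, provided that the errors have bounded fourth moments and the design density is bounded above and below. Adaptation to $s$ in a compact range costs one additive term, which cannot be reduced in general. For factor models we obtain the rate of Grith, Wagner, Härdle and Kneip (2018) without their conditions on $N/T$, eigenvalue gaps and additional smoothness, and we prove that it is optimal.

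Keywords: functional principal components, dual method, derivatives, minimax rate, adaptation

JEL codes: C13, C14

## 1 Introduction

In many samples of random functions the quantity of interest is a derivative that is never recorded. A state price density, for instance, is a second derivative of a surface of option prices. Suppose that a curve on $[0,1]^g$ has smoothness $s$ and is observed at $T$ points. Smoothing it alone estimates a derivative of order $|d|$ with squared error $T^{-\kappa}$, where $\kappa=2(s-|d|)/(2s+g)$ (Stone, 1980). We ask how much is gained by observing $N$ such curves.

Functional principal component analysis (FPCA) is the natural way to share information between curves. Its dual form works with the $N\times N$ matrix of their inner products (Kneip and Utikal, 2001; Benko, Härdle and Kneip, 2009). Grith, Wagner, Härdle and Kneip (2018), henceforth GWHK, apply it to derivatives, and theirs is the work closest to ours. Their main result, Proposition 2.5 of the preprint version, gives the squared error $\mathcal O_p\{T^{-1}+(NT)^{-\kappa}\}$ at the best bandwidth. It requires a fixed number of factors, distinct eigenvalues, $N/T\to0$, and smoothness that grows with $g$. For infinite rank it gives consistency without a rate. No lower bound is given.

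For one-dimensional domains, Liu and Müller (2009) and Dai, Müller and Tao (2018) represent derivatives by truncated expansions. Hörmann and Jammoul (2022) recover the curves themselves on a common grid with a growing number of factors, and Koudstaal and Yao (2018) obtain oracle inequalities in a fixed basis. Rates for eigenfunctions are developed by Hall, Müller and Wang (2006), Zhou, Wei and Yao (2025), Bourarach et al. (2026) and Yan and Yao (2026). To our knowledge, the minimax risk for individual derivatives has not been determined when the eigenfunctions are unknown and the rank is infinite.

In this paper we determine that risk for Hölder balls of i.i.d. curves under independent random designs, for all $N$, all $T\ge5$, all $g$ and all $s>|d|$. The upper and lower bounds agree without logarithmic factors, for every pair of spectral bounds satisfying mild shape conditions. They reveal a resolution limit. With a known covariance, a loading can be estimated once its eigenvalue exceeds $1/T$. With an unknown covariance, the eigenvalue must in the worst case also exceed $(NT^2)^{-2s/(4s+g)}$. The dual matrix reaches this limit, and no estimator does better.

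Several ingredients are borrowed. Our two spectral functions correspond to the effective dimension and source condition of kernel regression (Caponnetto and De Vito, 2007). Singular vectors on the short side of a matrix are known to be easier to estimate than those on the long side (Cai and Zhang, 2018; Ndaoud, 2022). Our threshold combines this effect with the construction of Ingster (1993) for nonparametric testing. Bounding a projection error without eigenvalue gaps is familiar from principal component regression (Agarwal et al., 2021). We also use block thresholding (Hall, Kerkyacharian and Picard, 1998), clipped means on a net (see Lugosi and Mendelson, 2019), the adaptation arguments of Lepski (1990) and Brown and Low (1996), and a matrix inequality of Brailovskaya and van Handel (2024).

Section 2 contains the estimator and the results, and Section 3 evaluates the rate for particular spectra. The proofs are in the Appendix.

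## 2 Methodology

### 2.1 Derivatives and the spectrum

Fix $t\in\mathcal I=[0,1]^g$, a multi-index $d$ and a real number $s>|d|$. Let $p=\lceil s\rceil-1$ and

$$\|x\|_s=\max_{|\nu|\le p}\|x^{(\nu)}\|_\infty+\max_{|\nu|=p}\sup_{u\ne u'}\frac{|x^{(\nu)}(u)-x^{(\nu)}(u')|}{|u-u'|^{s-p}}.$$

The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of a matrix. For $x,y\in\mathbb R^N$ put $\langle x,y\rangle_N=x^\top y/N$ and $|x|_N^2=\langle x,x\rangle_N$.

Let $X$ be a random function with $\mathsf E\|X\|_s^2<\infty$. It need not be centered. Let $\lambda_r>0$ and $\gamma_r$ be the eigenvalues and orthonormal eigenfunctions of the kernel $\mathsf E X(u)X(u')$, and let $\delta_r=\langle X,\gamma_r\rangle$ be the loadings.

Kernel smoothing shows that $X^{(d)}(t)$ is a mean square limit of variables $\langle X,\beta\rangle$ with $\beta\in L^2$. It therefore lies in the closed span of the loadings. Differentiating $\lambda_r\gamma_r=\mathsf E\,\delta_rX$ identifies its coefficients, so that $X^{(d)}(t)=\sum_r\delta_r\gamma_r^{(d)}(t)$ in mean square. For $\tau>0$ define

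$$V(\tau)=\sum_r\frac{\lambda_r\tau}{\lambda_r+\tau}\,\gamma_r^{(d)}(t)^2,\qquad D(\tau)=\sum_r\min(\lambda_r/\tau,1).\tag{1}$$

Here $V(\tau)$ is the part of the derivative that is lost when the loadings are known only up to noise of variance $\tau$, and $D(\tau)$ is the effective number of components at that level. Coordinatewise minimization and the best basis property give

$$\begin{aligned}V(\tau)&=\inf_{\beta\in L^2}\big[\mathsf E\{X^{(d)}(t)-\langle X,\beta\rangle\}^2+\tau\|\beta\|^2\big],\\ D(\tau)&=\inf_{\mathcal G}\big[\dim\mathcal G+\tau^{-1}\mathsf E\operatorname{dist}(X,\mathcal G)^2\big],\end{aligned}\tag{2}$$

where $\mathcal G$ ranges over the finite-dimensional subspaces of $L^2$.

### 2.2 The model

We observe $t_{ik}$ and

$$Y_{ik}=X_i(t_{ik})+\varepsilon_{ik},\qquad i=1,\dots,N,\quad k=1,\dots,T,$$

with $T\ge5$. The target is $\theta=(\theta_1,\dots,\theta_N)^\top$, where $\theta_i=X_i^{(d)}(t)$.

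A single constant $R\ge2$ bounds the unknown design density $f$, its reciprocal, the $L^4$ norm of the errors and the Hölder norm of the curves; see Assumptions 5.1 and 5.2. The error law $\mathcal E_i$ may depend on the curve. Constants $c,C>0$ depend only on $s,g,d,R$ and the constants $\Lambda,C_0$ below, unless stated otherwise. Put

$$\kappa=\frac{2(s-|d|)}{2s+g}\in(0,1),\qquad \tau_*=\max\big\{T^{-1},\,(NT^2)^{-2s/(4s+g)}\big\}.\tag{3}$$

The second term in $\tau_*$ is the larger one exactly when $N<T^{g/(2s)}$.

### 2.3 Estimation procedure

We process the curves in a uniformly random order, so that ties are broken symmetrically. From each curve we take five disjoint groups $S_1,\dots,S_5$ of $n=\lfloor T/5\rfloor$ observations.

**1. Dual matrix —** Divide $\mathcal I$ into $\lceil\tau_*^{-1/(2s)}\rceil^g$ equal cubes. On each cube choose an orthonormal basis of the polynomials of degree at most $p$, and collect all these functions in a vector $\phi(u)\in\mathbb R^K$. Then $K\le C\tau_*^{-g/(2s)}$, and $\phi(u)$ has at most $C$ nonzero entries, each bounded by $C\sqrt K$.

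Let $[y]_B$ denote $y$ clipped to $[-B,B]$, with $B=\tau_*^{-1/6}$. For $a=1,2$ let $Z_a$ be the $N\times K$ matrix with rows $n^{-1}\sum_{k\in S_a}[Y_{ik}]_B\,\phi(t_{ik})^\top$. Set

$$\hat M=\tfrac12(Z_1Z_2^\top+Z_2Z_1^\top),\qquad M=(\langle X_i,X_j\rangle)_{i,j\le N}.$$

**Lemma 2.1** *Under Assumption 5.1, condition on the error laws and on curves that satisfy*

$$\max_i\|X_i\|_\infty\le R,\qquad N^{-1}\textstyle\sum_i\|X_i\|_s^2\le R^2.\tag{4}$$

*With probability at least $1-C/N$, in the semidefinite order,*

$$C^{-1}M-CN\tau_*I\preceq\hat M\preceq CM+CN\tau_*I.\tag{5}$$

The proof is in Appendix 5.2.

**2. Local polynomial weights —** For $0<h\le1$ let $\pi_h(u)$ be the vector of monomials $((u-t)/h)^\nu$, $|\nu|\le p$, set to zero outside the cube $(1-h)t+h\mathcal I\subset\mathcal I$. The eigenvalues of $G_h=h^{-g}\int\pi_h\pi_h^\top f$ lie in $[c_0,C]$, where $c_0>0$ depends only on $p,g,R$. Estimate $G_h$ from the pooled design by

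$$\hat G_h=(Nnh^g)^{-1}\sum_i\sum_{k\in S_1}\pi_h(t_{ik})\pi_h(t_{ik})^\top.$$

Obtain $\tilde G_h$ by raising every eigenvalue of $\hat G_h$ below $c_0$ to $c_0$. With $e_d$ the coordinate vector of the monomial $d$, define for $a=3,4,5$

$$W_h(u)=d!\,h^{-g-|d|}e_d^\top\tilde G_h^{-1}\pi_h(u),\qquad U_{a,h}=\Big(n^{-1}\sum_{k\in S_a}W_h(t_{ik})Y_{ik}\Big)_{i\le N}.$$

These vectors are defined even when most curves have no observation in the window.

**3. Selection of components —** Let $\hat p_1,\dots,\hat p_N$ be orthonormal eigenvectors of $\hat M$, in decreasing order of their eigenvalues. For $0\le j\le\log_2N$ let $P_j$ project onto the span of the $\hat p_r$ with $2^j\le r<2^{j+1}$, $r\le N$. Put

$$h_j=\Big(\frac{2^j}{NT}\Big)^{1/(2s+g)},\qquad r_j=\Big(\frac{2^j}{NT}\Big)^{\kappa},\qquad \Psi_j=\langle P_jU_{3,h_j},U_{4,h_j}\rangle_N.$$

For a sufficiently large constant $\Lambda=\Lambda(s,g,d,R)$, the estimator is

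$$\hat\theta=\sum_j1\{\Psi_j>\Lambda r_j\}\,P_jU_{5,h_j}.\tag{6}$$

Each term $\hat p_{ir}\hat p_r^\top U_{5,h}$ has the form of an estimated loading times an estimated $\gamma_r^{(d)}(t)$, as in the second method of GWHK. Here each block has its own bandwidth, and the data decide which blocks are kept.

### 2.4 Minimax results for the derivatives of curves

For nonnegative functions $v,m$ on $(0,1]$ define

$$\rho(v,m)=\min\Big[T^{-\kappa},\ \inf_{\tau_*\le\tau\le1}\Big\{v(\tau)+\Big(\frac{m(\tau)}{NT}\Big)^\kappa\Big\}\Big].\tag{7}$$

**Proposition 2.2** *Under Assumptions 5.1 and 5.2, for all $N\ge1$ and $T\ge5$,*

$$\frac1N\sum_{i=1}^N\mathsf E\{\hat\theta_i-X_i^{(d)}(t)\}^2\le C\rho(V,1+D).$$

*The curves may be arbitrarily dependent. If the pairs $(X_i,\mathcal E_i)$ are exchangeable, the bound holds for each $i$ separately.*

Call a pair $(v,m)$ *admissible* if, on $(0,1]$:

- $v(\tau)$ and $\tau m(\tau)$ are nondecreasing;
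- $v(\tau)/\tau$ and $m(\tau)$ are nonincreasing;
- $v(\tau)\ge\tau$ and $1\le m(\tau)\le C_0\tau^{-g/(2s+g)}$ for a constant $C_0$.

Let $\mathcal P_s(v,m)$ be the set of laws with $\|X\|_s\le R$ almost surely, and with $V\le v$ and $D\le m$ on $(0,1]$.

Every law on the Hölder ball belongs to such a class, because its own pair $(\tau+V,1+D)$ is admissible. The monotonicity conditions follow from (1). The bound on $D$ follows from (2), with $\mathcal G$ the piecewise polynomials on $\lceil\tau^{-1/(2s+g)}\rceil^g$ cubes.

**Proposition 2.3 (main result)** *Let the curves be i.i.d., the design uniform and the errors standard normal. For every admissible pair $(v,m)$, all $N\ge1$ and all $T\ge5$,*

$$c\,\rho(v,m)\le\inf_{\tilde\theta_1}\ \sup_{\mathcal P_s(v,m)}\mathsf E\{\tilde\theta_1-X_1^{(d)}(t)\}^2\le C\rho(v,m),$$

*where the infimum is over all estimators based on the whole sample. The estimator (6), which uses neither $v$ nor $m$, attains the upper bound.*

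By Proposition 2.2, the minimax rate is the same if the supremum also runs over all design densities and common error laws allowed by Assumption 5.1. The next result removes the knowledge of $s$.

**Proposition 2.4** *Let $|d|<s_0<s_1$, $T\ge10$ and $\ell=\log(NT)$. Constants may depend on $s_0$ and $s_1$, and $\kappa$ and $\rho$ are computed at $s$.*

*a) There is an estimator, depending on $s_0,s_1,R$ but not on $s$, with the following property. Under Assumptions 5.1 and 5.2 with any $s\in[s_0,s_1]$, the conclusions of Proposition 2.2 hold with the bound*

$$C\big\{\rho(V,1+D)+(\ell/(NT))^\kappa\big\}.$$

*b) In the setting of Proposition 2.3 take $v(\tau)=\tau$, $m=1$, $s\in[s_0,s_1)$ and $\epsilon>0$. Suppose that an estimator has maximal risk $\mathcal O\{(NT)^{-\kappa-\epsilon}\}$ over $\mathcal P_{s_1}(v,m)$ as $NT\to\infty$. Then its maximal risk over $\mathcal P_s(v,m)$ is eventually at least $c_\epsilon(\ell/(NT))^\kappa$.*

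If $T$ exceeds $(NT)^\kappa$ by a power of $NT$, the premise of b) holds for every estimator that is optimal at $s_1$ up to logarithms; see Corollary 3.1. The additional term in a) therefore cannot be reduced in general.

For rates in probability, the curves need not be bounded.

**Proposition 2.5** *Let Assumption 5.1 hold with i.i.d. pairs $(X_i,\mathcal E_i)$. Suppose that $\mathsf E\|X\|_s^2\le R^2$ and that $\|X\|_s/(1+\|X\|_\infty)$ has moments of all orders. As $N,T\to\infty$ in any manner, the rescaled version of (6) defined in Appendix 5.6 satisfies, for each fixed $i$,*

$$\{\hat\theta_i-X_i^{(d)}(t)\}^2=\mathcal O_p\{\rho(V,1+D)+T^{-1}\}.$$

For a suitable $R$, the moment conditions hold for Gaussian curves with $\|X\|_s<\infty$ almost surely, by Fernique's theorem. They also hold for every finite factor model with $s$-Hölder factors and square integrable loadings, because norms on a finite-dimensional space are equivalent.

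Propositions 2.2–2.5 are proved in Appendices 5.3–5.6.

### 2.5 Parallel to Grith, Wagner, Härdle and Kneip (2018)

GWHK first estimate each entry of a dual matrix at rate $T^{-1/2}$. For this they use polynomials of order at least $g/2-1$ in their second method, and at least $g/2-1+3|d|$ in their first. They then perturb eigenvalues and eigenvectors one at a time, which brings in the eigenvalue gaps and the restriction on $N$.

Our argument needs only the order relation (5), and $\hat M$ need not be consistent for $M$. This is why those conditions disappear and why $f$ need not be smooth. For the same reason, our results concern the derivatives of the curves and make no claim about single eigenfunctions. If the error laws are fixed and differ between curves, our bound is for the average over $i$.

## 3 Application to particular spectra

### 3.1 Factor models

Fix an integer $L\ge1$ and a number $w\ge1$, and take $v(\tau)=w\tau$ and $m=L$. Letting $\tau\to0$ in (1) shows that $\mathcal P_s(v,m)$ consists exactly of the laws on the Hölder ball with rank at most $L$ and $\sum_r\gamma_r^{(d)}(t)^2\le w$.

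**Corollary 3.1** *In the setting of Proposition 2.3, the minimax risk over this class is of order $T^{-1}+(NT)^{-\kappa}$, with constants depending on $L$ and $w$.*

*Moreover, consider any fixed finite factor model with $s$-Hölder factors and $\mathsf E\|X\|_s^2\le R^2$. Under Assumption 5.1 with i.i.d. pairs $(X_i,\mathcal E_i)$, the estimator of Proposition 2.5 satisfies*

$$|\hat\theta_i-X_i^{(d)}(t)|=\mathcal O_p\big\{T^{-1/2}+(NT)^{-(s-|d|)/(2s+g)}\big\}$$

*as $N,T\to\infty$ in any manner.*

*Proof.* The number $(NT^2)^{-2s/(4s+g)}$ is the geometric mean of $T^{-1}$ and $(NT)^{-2s/(2s+g)}$ with weights $2s/(4s+g)$ and $(2s+g)/(4s+g)$. Hence $T^{-1}\le\tau_*\le T^{-1}+(NT)^{-\kappa}\le2T^{-\kappa}$. Insert this in (7) and apply Propositions 2.3 and 2.5. ∎

The rate $T^{-1/2}$ is thus reached once $N\ge T^{1/\kappa-1}$, for every $s>|d|$. Under the restriction $N/T\to0$ this is possible only if $s>2|d|+g/2$.

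### 3.2 Polynomial spectra

Let $v(\tau)=\tau^a$ and $m(\tau)=\tau^{-b}$, with $0<a\le1$ and $0\le b\le g/(2s+g)$. For $a<1$ and $b>0$, these bounds hold up to constants if $\lambda_r\le Cr^{-1/b}$ and $\gamma_r^{(d)}(t)^2\le Cr^{(1-a)/b-1}$.

**Corollary 3.2** *In the setting of Proposition 2.3, the minimax risk over $\mathcal P_s(v,m)$ is of order*

$$\min\Big\{T^{-\kappa},\ T^{-a}+(NT^2)^{-2sa/(4s+g)}+(NT)^{-a\kappa/(a+b\kappa)}\Big\}.$$

*If $b>0$, $T\ge10$ and $N\ge\log(NT)$, this rate is attained without knowledge of $s\in[s_0,s_1]$, with a constant depending on $a$ and $b$.*

*Proof.* The two terms inside the infimum in (7) are equal at $\tau_0=(NT)^{-\kappa/(a+b\kappa)}$. By monotonicity the infimum is of order $\max(\tau_*,\tau_0)^a$. Under the additional conditions, $(\ell/(NT))^\kappa\le C\min(T^{-\kappa},\tau_0^a)$, and Proposition 2.4 a) applies. ∎

**Remark 3.3** The term in $NT^2$ can determine the rate even with one factor. Let $N\asymp T^\nu$ with $0<\nu<g/(2s)$, let $b=0$, and let $\kappa<a\le\min\{1,(1+\nu)\kappa\}$.

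If the covariance were known, we could use $T^{-1}\sum_k\beta(t_{1k})Y_{1k}$, with $\beta$ the minimizer in (2) at $\tau=1/T$. Its risk is at most $CV(1/T)\le CT^{-a}$. The pooled smoothing error $(NT)^{-\kappa}$ is also $\mathcal O(T^{-a})$. Nevertheless, the minimax risk is of order $\min(T^{-\kappa},\tau_*^a)$, which is larger by a power of $T$.

For example, take $g=2$ and $d=(2,0)$, as for state price densities, with $s=4$, $a=9/20$ and $b=0$. The minimax risk is of order $(NT^2)^{-1/5}$ for $N\le T^{1/4}$, and of order $T^{-9/20}$ for larger $N$.

## 4 Conclusions

On Hölder balls and under independent random designs, formula (7) gives the order of the minimax risk for an individual derivative at a point. A single dual estimator attains it over all admissible spectral classes. The estimator uses sample splitting and a known bound $R$, and we have not optimized its constants or studied it numerically. Common grids and the minimax rates under integrated or uniform loss are not treated here.

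## 5 Appendix

### 5.1 Assumptions summary

**Assumption 5.1** *Given the curves and the error laws $\mathcal E_1,\dots,\mathcal E_N$, all $t_{ik}$ and $\varepsilon_{ik}$ are independent. Each $t_{ik}$ has density $f$, with $R^{-1}\le f\le R$ on $\mathcal I$. Each $\varepsilon_{ik}$ has law $\mathcal E_i$, with mean zero and fourth moment at most $R^4$.*

**Assumption 5.2** *Each $X_i$ has the law of $X$, and $\|X\|_s\le R$ almost surely.*

In Appendices 5.2 and 5.3 we condition on the order of the curves, on the error laws, and on curves satisfying (4), until stated otherwise.

### 5.2 Proof of Lemma 2.1

Write $\tau=\tau_*$, $A=\mathsf EZ_1=\mathsf EZ_2$ and $H_a=Z_a-A$.

**1. The mean —** Let $\Pi$ be the orthogonal projection onto the span of the entries of $\phi$. Row $i$ of $A$ contains the coefficients of $\Pi(f\bar X_i)$, where $\bar X_i(u)=\mathsf E[X_i(u)+\varepsilon_{i1}]_B$. The fourth moment bound and Taylor's formula give

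$$\|\bar X_i-X_i\|_\infty\le CB^{-3}=C\sqrt\tau,\qquad\|X_i-\Pi X_i\|\le C\|X_i\|_s\sqrt\tau.$$

For a unit vector $y\in\mathbb R^N$ put $x=\sum y_iX_i$ and $\bar x=\sum y_i\bar X_i$. By Cauchy–Schwarz and (4),

$$\|x-\Pi x\|+\|\bar x-\Pi x\|\le C\sqrt{N\tau}.$$

Also $R^{-1}\|\Pi x\|\le\|\Pi(f\Pi x)\|\le R\|\Pi x\|$, where the first inequality follows by taking the inner product with $\Pi x$. Since $|A^\top y|=\|\Pi(f\bar x)\|$, we obtain

$$R^{-1}\|x\|-C\sqrt{N\tau}\le|A^\top y|\le R\|x\|+C\sqrt{N\tau}.$$

As $\|x\|^2=y^\top My$, relation (5) holds with $AA^\top$ in place of $\hat M$.

**2. A matrix inequality —** We use a result of Brailovskaya and van Handel (2024), also stated as Theorem 1.4 in Bandeira, Boedihardjo and van Handel (2023), in the following weaker form. Let $S$ be a sum of independent centered symmetric $n_0\times n_0$ matrices, $n_0\ge2$, each of norm at most $b_0$. Let $\sigma^2=\|\mathsf ES^2\|$, and let $\nu_0^2$ be the norm of the covariance matrix of the entries of $S$. Then for $x\ge0$, with probability at least $1-2n_0e^{-x}$,

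$$\|S\|\le2\sigma+C\big\{(\nu_0\sigma)^{1/2}(\log n_0)^{3/4}+\nu_0x^{1/2}+b_0^{1/3}\sigma^{2/3}x^{2/3}+b_0x\big\},$$

where $C$ is universal. Since $\sigma^2\le n_0\nu_0^2$, Young's inequality bounds the right side by $C(\nu_0\sqrt{n_0+x}+b_0x^2)$ when $x\ge1$.

Let $F$ be a fixed $K\times N'$ matrix and put $\mu(F)=\sup_u|F^\top\phi(u)|$, so that $\mu(F)\le C\sqrt K\|F\|$. The matrix $H_aF$ is a sum of $Nn$ independent centered terms of norm at most $2B\mu(F)/n$. Its rows are independent. Their covariance matrices have norm at most $C\|F\|^2/T$, because $\mathsf E\{Y_{ik}^2\phi(t_{ik})\phi(t_{ik})^\top\}\preceq CI$. Apply the inequality to the symmetric dilation of $H_aF$. For $x\ge1$, with probability at least $1-2(N+N')e^{-x}$,

$$\|H_aF\|\le C\Big\{\|F\|\sqrt{(N+N'+x)/T}+B\mu(F)x^2/T\Big\}.\tag{8}$$

**3. The noise —** Put $\ell_0=\log(2N+K)$ and $q=K/(NT^2\tau^2)$. The second term in the definition of $\tau_*$ gives $q\le C$, and $T\tau\ge1$ gives $N\le K/q$. Hence $\ell_0\le\log(C\tau^{-g/(2s)}/q)$, and

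$$B\sqrt K\,\ell_0^3/T=\sqrt{N\tau}\;\tau^{1/3}q^{1/2}\ell_0^3\le C\sqrt{N\tau}.\tag{9}$$

We apply (8) and (9) four times, with $x=2\log(N+N')$ except in (iii). Each conclusion fails with probability at most $C/N$.

(i) The matrix $F_0=A^\top(AA^\top+N\tau I)^{-1/2}$ has norm at most one. Thus $\|H_aF_0\|\le C\sqrt{N\tau}$ for $a=1,2$.

(ii) With $F=I$ we get $\|H_2\|\le C\{\sqrt{(N+K)/T}+\sqrt{N\tau}\}\le C\tau\sqrt{NT}$.

(iii) Take for $F$ each of the $K$ coordinate vectors, with $x=3\ell_0$. By a union bound, every column of $H_2$ has norm at most $C\sqrt{N\tau\ell_0}$. Since $\phi(u)$ has boundedly many nonzero entries, $\mu(H_2^\top)\le C\sqrt{KN\tau\ell_0}$.

(iv) Condition on $H_2$ satisfying (ii) and (iii), and take $F=H_2^\top$, which is independent of $H_1$. Then

$$\|H_1H_2^\top\|\le C\big\{N\tau+\sqrt{N\tau}\,B\sqrt K\,\ell_0^{5/2}/T\big\}\le CN\tau.$$

For a unit vector $y$ we have $A^\top y=F_0(AA^\top+N\tau I)^{1/2}y$. Therefore (i) and (iv) give

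$$\big|y^\top\hat My-|A^\top y|^2\big|\le C\sqrt{N\tau}\,(|A^\top y|^2+N\tau)^{1/2}+CN\tau\le\tfrac12|A^\top y|^2+CN\tau.$$

Together with Step 1 this proves (5). ∎

### 5.3 Proof of Proposition 2.2

Let $\mathcal F$ be generated by the observations in $S_1$ and $S_2$. Given $\mathcal F$, the vectors $U_{3,h},U_{4,h},U_{5,h}$ are independent, have independent coordinates, and have the common mean $\mu_h=(\int W_hX_if)_{i\le N}$.

**1. Local fits —** On the window, Taylor's formula gives $X_i=\pi_h^\top c_i+\mathcal O(\|X_i\|_sh^s)$, where $|c_i|\le C\|X_i\|_s$ and $\theta_i=d!\,h^{-|d|}e_d^\top c_i$. Hence

$$\mu_{h,i}-\theta_i=d!\,h^{-|d|}e_d^\top\tilde G_h^{-1}(G_h-\tilde G_h)c_i+\mathcal O(\|X_i\|_sh^{s-|d|}).$$

The matrix $\tilde G_h$ is the Frobenius projection of $\hat G_h$ onto the convex set $\{G\succeq c_0I\}$, which contains $G_h$. So $\|\tilde G_h-G_h\|_F\le\|\hat G_h-G_h\|_F$. Put $\Delta_h=h^{-2|d|}\|\hat G_h-G_h\|_F^2$. For a constant $C_1\ge1$ that does not depend on $\Lambda$,

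$$|\mu_h-\theta|_N^2\le C_1(h^{2(s-|d|)}+\Delta_h).\tag{10}$$

The same argument applies to weights of any fixed degree above $p$. Direct variance calculations give

$$\mathsf E\Delta_h\le\frac{C}{NTh^{g+2|d|}},\qquad\operatorname{Cov}(U_{a,h}\mid\mathcal F)\preceq\frac{C}{Th^{g+2|d|}}I.$$

At $h=h_j$ these two bounds are $C2^{-j}r_j$ and $CN2^{-j}r_jI$, and $h_j^{2(s-|d|)}=r_j$.

**2. Thresholding —** Take $\Lambda\ge8C_1$. Write

$$\Delta_j=\Delta_{h_j},\quad a_j=|P_j\mu_{h_j}|_N^2,\quad b_j=|P_j\theta|_N^2,\quad q_j=\mathsf P(\Psi_j>\Lambda r_j\mid\mathcal F).$$

As $P_j$ has rank at most $2^j$,

$$\mathsf E(\Psi_j\mid\mathcal F)=a_j,\qquad\operatorname{Var}(\Psi_j\mid\mathcal F)\le C2^{-j}(r_ja_j+r_j^2).$$

By (10), $a_j\le2b_j+2C_1(r_j+\Delta_j)$, and the same holds with $a_j$ and $b_j$ interchanged. Since $U_{5,h_j}$ is conditionally independent of $\Psi_j$,

$$\mathsf E\big(|P_j(\hat\theta-\theta)|_N^2\mid\mathcal F\big)\le(1-q_j)b_j+Cq_j(r_j+\Delta_j).$$

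Consider the first term. If $a_j>2\Lambda r_j$, Chebyshev's inequality gives $1-q_j\le Cr_j/a_j$. So $(1-q_j)a_j\le Cr_j$ in all cases, and

$$(1-q_j)b_j\le C\{\min(b_j,r_j)+\Delta_j\}.$$

Now consider the second term. If $a_j\le\Lambda r_j/2$, Chebyshev's inequality gives $q_j\le C2^{-j}$. Otherwise $4C_1r_j\le2b_j+2C_1(r_j+\Delta_j)$, so that $r_j\le b_j+\Delta_j$. In both cases

$$q_jr_j\le\min(b_j,r_j)+\Delta_j+C2^{-j}r_j.$$

Let $Q_L$ project onto the span of $\hat p_1,\dots,\hat p_L$. Since $0<\kappa<1$, we have $\sum_j2^{-j}r_j\le C(NT)^{-\kappa}$ and, for every $1\le L\le N$,

$$\sum_j\min(b_j,r_j)\le\sum_{2^j\le L}r_j+\sum_{2^j>L}b_j\le C\Big(\frac L{NT}\Big)^\kappa+|\theta-Q_L\theta|_N^2.$$

Summing over the orthogonal blocks gives

$$\mathsf E|\hat\theta-\theta|_N^2\le C\,\mathsf E\min_{1\le L\le N}\Big\{|\theta-Q_L\theta|_N^2+\Big(\frac L{NT}\Big)^\kappa\Big\}.\tag{11}$$

The choice $L=N$ shows that the minimum never exceeds $T^{-\kappa}$.

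**3. Projection error —** Let $V_N$ and $D_N$ be the functions (1) for the empirical law of the curves. Its eigenvalues are the nonzero eigenvalues of $M/N$. Fix $\tau\ge\tau_*$. At most $D_N(\tau)$ eigenvalues of $M$ exceed $N\tau$. Put $L=\min\{N,1+\lfloor D_N(\tau)\rfloor\}$.

Suppose that (5) holds and $L<N$. By the upper bound in (5), the $(L+1)$th eigenvalue of $\hat M$ is at most $CN\tau$. By the lower bound, every unit vector $y$ with $Q_Ly=0$ then satisfies

$$\big\|\textstyle\sum_i y_iX_i\big\|^2=y^\top My\le CN\tau.$$

For $\beta\in L^2$ and $z=(\langle X_i,\beta\rangle)_{i\le N}$ it follows that $(y^\top z)^2\le CN\tau\|\beta\|^2$ for all such $y$. Therefore

$$|\theta-Q_L\theta|_N^2\le2|\theta-z|_N^2+C\tau\|\beta\|^2.$$

Minimizing over $\beta$ and using (2), we get $|\theta-Q_L\theta|_N^2\le CV_N(\tau)$. This is trivial if $L=N$.

The event on which (5) fails contributes at most $CN^{-1}T^{-\kappa}\le C(NT)^{-\kappa}$ to (11). For all curves satisfying (4) we have thus shown that

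$$\mathsf E|\hat\theta-\theta|_N^2\le C\rho(V_N,1+D_N).\tag{12}$$

**4. Random curves —** Both expressions in (2) are infima of affine functions of the law. Hence $\mathsf EV_N\le V$ and $\mathsf ED_N\le D$, whatever the dependence between the curves. Taking expectations in (12) and using Jensen's inequality proves the first claim. Under exchangeability, the random order makes all $N$ risks equal. ∎

### 5.4 Proof of Proposition 2.3

The upper bound follows from Proposition 2.2, since $1+D\le2m$. For the lower bound, let $\eta\in(0,1)$ be a sufficiently small constant. The constants $C$ in Steps 1–3 do not depend on $\eta$.

**1. Building blocks —** Choose a cube $\mathcal I_0\subset\mathcal I$ of side $1/4$ whose distance from $t$ in the maximum norm is at least $1/4$. For any integer $L\ge1$, place rescaled copies $\psi_1,\dots,\psi_L$ of a smooth bump in $L$ of the $\lceil L^{1/g}\rceil^g$ equal subcubes of $\mathcal I_0$, with $\|\psi_l\|^2=1/L$. For $\omega\in\{\pm1\}^L$, the function $\psi_\omega=\sum_l\omega_l\psi_l$ satisfies

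$$\|\psi_\omega\|=1,\qquad\|\psi_\omega\|_s\le CL^{s/g}.$$

Fix a smooth $\chi_0$ supported in $(-1/4,1/4)^g$ with $\chi_0^{(d)}(0)=1$. Given $0<\varrho\le1$, put $\chi(u)=\eta^2h^s\chi_0((u-t)/h)$, where $h^{2(s-|d|)}=\varrho$. Then $\chi$ vanishes on $\mathcal I_0$, and

$$\|\chi\|_s\le C\eta^2,\qquad\|\chi\|^2\le C\eta^4\varrho^{1/\kappa},\qquad\chi^{(d)}(t)^2=\eta^4\varrho.\tag{13}$$

We use two facts.

*(F1) Suppose that, for some $\tau\le1$, a law on the Hölder ball has at most $m(\tau)$ nonzero eigenvalues, all in $[\eta^2\tau,\tau]$, and that $\mathsf EX^{(d)}(t)^2\le\eta^4v(\tau)$. Then it belongs to $\mathcal P_s(v,m)$.*

Indeed, for $0<u\le1$, admissibility gives

$$D(u)\le m(\tau)\min(1,\tau/u)\le m(u),\qquad V(u)\le\eta^4v(\tau)\min\{1,u/(\eta^2\tau)\}\le v(u).$$

*(F2) Let $\zeta$ be a uniform sign, and let the data have density $q_\pm$ given $\zeta=\pm1$. Then every estimator satisfies $\mathsf E(\tilde\zeta-\zeta)^2\ge\mathcal A^2$, where $\mathcal A=\int\sqrt{q_+q_-}$ is the affinity.*

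Indeed, the Bayes risk is $\int2q_+q_-/(q_++q_-)$, which is at least $\mathcal A^2$ by Cauchy–Schwarz. If side information independent of $\zeta$ is revealed, the bound becomes $(\mathsf E\mathcal A)^2$, with $\mathcal A$ the conditional affinity. For normal laws with identity covariance and means at distance $x$, we have $\mathcal A=e^{-x^2/8}\ge1-x^2/8$.

**2. Unknown derivatives of the components —** Fix $\tau\in[\tau_*,1]$. We show that the minimax risk is at least $c\varrho$, where

$$\varrho=\min\big\{T^{-\kappa},\,v(\tau),\,(m(\tau)/(NT))^\kappa\big\}.\tag{14}$$

Let $L$ be the largest power of two not exceeding $m(\tau)$. The rows of a Hadamard matrix give orthonormal functions $\varphi_1,\dots,\varphi_L$ among the $\psi_\omega$. For $z\in\{\pm1\}^L$ consider the law of

$$X=\xi\,(\eta\sqrt{L\tau}\,\varphi_J+z_J\chi),$$

where $\xi$ is a uniform sign and $J$ is independent and uniform on $\{1,\dots,L\}$.

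Since $L\le C_0\tau^{-g/(2s+g)}$, we have $\|X\|_s\le C\eta\le R$. The nonzero eigenvalues are those of the matrix $\eta^2\tau I+\|\chi\|^2zz^\top/L$. They lie in $[\eta^2\tau,\tau]$, because $\|\chi\|^2\le C\eta^4/T\le C\eta^4\tau$. By (F1), the law is in the class.

Draw $z$ uniformly. Reveal the design, all $(\xi_i,J_i)$, and all $z_l$ with $l\ne J_1$. The target is $\xi_1z_{J_1}\chi^{(d)}(t)$. The two values of $z_{J_1}$ give normal laws whose means have expected squared distance

$$4\Big(1+\frac{N-1}L\Big)T\|\chi\|^2\le C\eta^4,$$

because $\varrho^{1/\kappa}\le\min\{1/T,\,2L/(NT)\}$. For small $\eta$, (F2) bounds the Bayes risk below by $\eta^4\varrho/4$.

**3. Unknown loadings —** Now let $\tau=\tau_*$. We show that the minimax risk is at least $c\varrho$, where

$$\varrho=\min\{T^{-\kappa},v(\tau_*)\}.\tag{15}$$

Put $L=\lceil\tau^{-g/(2s)}\rceil$. For $\omega\in\{\pm1\}^L$ consider the law of

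$$X=\xi\,(\eta\sqrt\tau\,\psi_\omega+\chi).$$

Again $\|X\|_s\le C\eta\le R$. There is one nonzero eigenvalue, and it lies in $[\eta^2\tau,\tau]$, so (F1) applies.

Draw $\omega$ uniformly, and reveal the design and $\xi_2,\dots,\xi_N$. The target is $\xi_1\chi^{(d)}(t)$. By (F2), it suffices to show that the affinity between the cases $\xi_1=\pm1$ has expectation at least $1/2$.

If $\tau=1/T$, reveal $\omega$ as well. The expected squared distance between the two means is $4T(\eta^2\tau+\|\chi\|^2)\le C\eta^2$, which suffices.

Otherwise $NT^2\tau^2=\tau^{-g/(2s)}\le L$, and we keep $\omega$ hidden. Given $\xi_1$, the observations in the supports of $\chi,\psi_1,\dots,\psi_L$ form independent groups, and all other observations are pure noise. The affinity therefore factorizes. The factor from $\chi$ is at least $1-\frac12\sum_k\chi(t_{1k})^2$. For the support of $\psi_l$ put

$$S=\eta\sqrt\tau\sum_{i\ge2}\sum_k\xi_i\psi_l(t_{ik})Y_{ik},\qquad S'=\eta\sqrt\tau\sum_k\psi_l(t_{1k})Y_{1k}.$$

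Under pure noise, with expectation $\mathsf E_0$, these are independent centered normal variables with variances

$$\alpha_l=\eta^2\tau\sum_{i\ge2}\sum_k\psi_l(t_{ik})^2,\qquad\alpha_l'=\eta^2\tau\sum_k\psi_l(t_{1k})^2.$$

After averaging over $\omega_l$, the density of this group with respect to pure noise is

$$e^{-(\alpha_l+\alpha_l')/2}\cosh(S+\xi_1S')=e^{-(\alpha_l+\alpha_l')/2}\cosh S\,\cosh S'\,(1+\xi_1\tanh S\tanh S').$$

Use $\sqrt{1-x^2}\ge1-x^2$ for $|x|\le1$ and $\cosh x\tanh^2x\le x\sinh x$. Since $\mathsf E_0\cosh S=e^{\alpha_l/2}$ and $\mathsf E_0(S\sinh S)=\alpha_le^{\alpha_l/2}$, the affinity of the group is at least

$$1-e^{-(\alpha_l+\alpha_l')/2}\,\mathsf E_0(S\sinh S)\,\mathsf E_0(S'\sinh S')=1-\alpha_l\alpha_l'.$$

All factors lie in $[0,1]$, and $\alpha_l$ is independent of $\alpha_l'$. Consequently

$$\mathsf E\mathcal A\ge1-\tfrac12T\|\chi\|^2-\sum_l\mathsf E\alpha_l\,\mathsf E\alpha_l'\ge1-C\eta^4-\eta^4\frac{NT^2\tau^2}L\ge\frac12.$$

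**4. Conclusion —** Admissibility implies that $v$ and $m$ are continuous. Put $\bar m(\tau)=\{m(\tau)/(C_0NT)\}^\kappa$, so that $\bar m(1)\le1\le v(1)$.

If $v(\tau_*)\ge\bar m(\tau_*)$, the infimum in (7) is at most $Cv(\tau_*)$, and (15) gives the lower bound. Otherwise $v(\tau)=\bar m(\tau)$ for some $\tau\in[\tau_*,1]$, and (14) at this $\tau$ gives it. ∎

### 5.5 Proof of Proposition 2.4

**1. Proof of a) —** The constants in Appendices 5.2 and 5.3 are uniform over $s\in[s_0,s_1]$, and $\|x\|_{s'}\le C\|x\|_s$ for $s'\le s$. From the first $\lfloor T/2\rfloor$ observations of each curve, compute (6) for every $s'\in\{s_0,s_0+1/\ell,\dots\}\cap[s_0,s_1]$, with $R$ enlarged by this constant factor. Let $\mathcal S\subset\mathbb R^N$ be the span of the results and $P$ the projection onto it. Then $\dim\mathcal S\le C\ell$.

One grid point satisfies $s-1/\ell\le s'\le s$. Replacing $(s,T)$ by $(s',\lfloor T/2\rfloor)$ increases $\tau_*$ by at most a constant factor. The same holds for $x^\kappa$ when $x\ge1/(NT)$. Since $V(C\tau)\le CV(\tau)$ and $D$ is nonincreasing, Proposition 2.2 gives

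$$\mathsf E|\theta-P\theta|_N^2\le C\rho(V,1+D).\tag{16}$$

It remains to estimate $P\theta$, and we may assume $\mathcal S\ne\{0\}$. Consider the dyadic $h\le1$ with $NT(2h)^g\ge\ell$, and put $\sigma_h^2=\ell/(NTh^{g+2|d|})$. Compute the weights $W_h$ from the first half of the data, with degree $\lceil s_1\rceil-1$. Let $\mathcal N$ be a $1/2$-net of the $|\cdot|_N$ unit sphere of $\mathcal S$, with at most $5^{\dim\mathcal S}$ points.

For $y\in\mathcal N$, clip the variables $y_iW_h(t_{ik})Y_{ik}$ of the second half at level $NT\sigma_h/\ell$, and let $\hat a_h(y)$ be their average. Given the curves, the error laws and the first half, the unclipped variables are independent. Their average mean is $\langle y,\mu_h\rangle_N$, and their average second moment is at most $CNT\sigma_h^2/\ell$. Clipping therefore causes a bias of at most $C\sigma_h$.

Apply Bernstein's inequality, with exponent a large multiple of $\ell$, to $\hat a_h(y)$ and to the entries of $\hat G_h$. With probability at least $1-C/(NT)$, simultaneously for all $h$ and $y$,

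$$|\hat a_h(y)-\langle y,\mu_h\rangle_N|\le C\sigma_h,\qquad\Delta_h\le C\sigma_h^2.$$

Let $\check\theta_h$ minimize $\max_{y\in\mathcal N}|\langle y,x\rangle_N-\hat a_h(y)|$ over $x\in\mathcal S$. On this event $|\check\theta_h-P\mu_h|_N\le C\sigma_h$. By (10), for a constant $C_2$ that does not depend on $s$,

$$|\check\theta_h-P\theta|_N\le C_2(h^{s-|d|}+\sigma_h).$$

Let $\hat h$ be the largest $h$ such that $|\check\theta_h-\check\theta_{h'}|_N\le4C_2\sigma_{h'}$ for all grid values $h'\le h$. Let $h_*$ be the largest dyadic number not exceeding $(\ell/(NT))^{1/(2s+g)}$. It belongs to the grid, and $h^{s-|d|}\le\sigma_h$ for $h\le h_*$. On the event above, therefore, $\hat h\ge h_*$ and

$$|\check\theta_{\hat h}-P\theta|_N\le6C_2\sigma_{h_*}\le C(\ell/(NT))^{\kappa/2}.$$

Finally, clip the coordinates of $\check\theta_{\hat h}$ to $[-R,R]$. This does not increase the loss, and the exceptional event now contributes at most $C/(NT)$. Together with (16), this proves the bound for the average risk. Processing the curves in random order gives the bound for each $i$ under exchangeability.

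**2. Proof of b) —** Use Step 1 of Appendix 5.4 with $L=1$, $\tau=1$ and $\varrho=(\ell/(NT))^\kappa$. For $z\in\{0,1\}$ let $\mathsf P_z$ refer to the law of $X=\xi(\eta\psi_1+z\chi)$. For small $\eta$, (F1) places this law in $\mathcal P_{s_1}(v,m)$ if $z=0$ and in $\mathcal P_s(v,m)$ if $z=1$.

With all signs revealed, (13) bounds the second moment of the likelihood ratio under $\mathsf P_0$ by

$$\Big(\int e^{\chi^2}\Big)^{NT}\le e^{2NT\|\chi\|^2}\le(NT)^{C\eta^4}.$$

Choose $\eta$ with $C\eta^4<\epsilon$, and let $\Omega=\{\tilde\theta_1^2>\eta^4\varrho/4\}$. Under $\mathsf P_0$ the target is zero, so Markov's inequality gives $\mathsf P_0(\Omega)=\mathcal O\{(NT)^{-\epsilon}\}$. By Cauchy–Schwarz, $\mathsf P_1(\Omega)\to0$. Under $\mathsf P_1$ we have $\theta_1^2=\eta^4\varrho$, so the risk is eventually at least $\eta^4\varrho/8$. ∎

### 5.6 Proof of Proposition 2.5

If $N>N_0=\lceil T^{1/\kappa}\rceil$, keep only $N_0$ curves, including curve $i$. For $N_0$ curves we have $\tau_*=1/T$, since $1/\kappa>g/(2s)$. As $D(1/T)\le R^2T$, their rate is at most $\min\{T^{-\kappa},V(1/T)\}+C/T$. This does not exceed $\rho(V,1+D)+C/T$ for the original $N$. We may thus assume $N\le N_0$.

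Set aside half of the observations of each curve, and divide $\mathcal I$ into $\lfloor T^{1/(2g)}\rfloor^g$ equal cubes. Let $w_j$ be one plus the largest, over the cubes, of the median of the reserved $|Y_{jk}|$ in the cube. Empty cubes count as zero. Apply (6), with $5R$ in place of $R$, to the remaining observations $Y_{jk}/w_j$, and multiply the $j$th coordinate of the result by $w_j$. This defines the rescaled estimator.

Let $\Omega$ be the event on which the following three statements hold.

1. For every curve and every cube, a strict majority of the reserved points in the cube has $|\varepsilon_{jk}|\le2R$.
2. Every $X_j$ oscillates by at most $(1+\|X_j\|_\infty)/2$ on every cube.
3. $N^{-1}\sum_j\|X_j\|_s^2\le25R^2$.

We have $\mathsf P(|\varepsilon_{jk}|>2R)\le1/16$, and each cube has design probability at least $1/(R\sqrt T)$. By Bernstein's inequality, the first statement fails with probability at most $N\sqrt Te^{-c\sqrt T}$. The oscillation of $X_j$ on a cube is at most $C\|X_j\|_sT^{-\min(s,1)/(2g)}$. The second statement therefore has probability tending to one, by the moment condition and $N\le N_0$. So does the third, by the law of large numbers. Thus $\mathsf P(\Omega)\to1$.

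On $\Omega$,

$$\max\{1,\|X_j\|_\infty/2-2R\}\le w_j\le1+2R+\|X_j\|_\infty.$$

Hence the curves $X_j/w_j$ satisfy (4) with $5R$ in place of $R$. Given the curves, the error laws and the reserved data, the rescaled errors satisfy Assumption 5.1. By (2) and $w_j\ge1$, rescaling does not increase $V_N$ or $D_N$. As in Appendix 5.5, halving $T$ changes $\rho$ by at most a constant factor. Now (12), Jensen's inequality and exchangeability give

$$\mathsf E\big\{1_\Omega\,w_i^{-2}(\hat\theta_i-\theta_i)^2\big\}\le C\rho(V,1+D).$$

Since $w_i=\mathcal O_p(1)$, the claim follows. ∎
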